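\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb P}
\newcommand{\ee}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\bb}{\mathbb B}
\newcommand{\FF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}[1]{\langle #1\rangle}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title[Universal dynamics for the urn model]
{Universal dynamics for the nonlinear unbalanced urn model}
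\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study urns with finitely many colors, in which a color of proportion $y$ is drawn with
probability proportional to $f(y)$ and balls are added according to a constant matrix of
positive integers. Fix $f(y)=y^\alpha$ with any $\alpha>1$. Take any smooth vector field on
$\rr^m$ which equals $-x$ outside the unit ball. We construct a matrix for which, from every
initial composition, the proportions almost surely follow in logarithmic time an embedded
orbit of an arbitrarily small $C^r$ perturbation of this field. The orbit starts at a random
point which has a density. The embedded global attractor is the smallest closed set around
which a large deviation inequality holds. In particular, the limit set of the urn can be
almost surely a strange attractor. The threshold is sharp, since for $0<\alpha\le1$ all these
urns converge. For every smooth strictly convex skewing function we obtain the same tracking
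of orbits with positive probability.
\end{abstract}
\maketitle

\section{Introduction}

Urn schemes are among the simplest models of growth with feedback. In the scheme of
Eggenberger and P\'olya \cite{EP}, each draw adds a ball of the color just seen. In its
generalizations a replacement matrix $H$ is given, and a draw of color $j$ adds $H^{ij}$
balls of color $i$. The urn is balanced if all columns of $H$ have the same sum. When balls
are drawn uniformly and $H$ is positive, the first order behavior is always the same: the
proportions converge to the Perron vector of $H$. See Athreya and Karlin \cite{AK} and
Janson \cite{J}.

Laruelle and Pag\`es \cite{LP} replaced uniform drawing by a rule in which a color of
proportion $y$ has weight $f(y)$, where the skewing function $f$ is concave or convex. For
balanced urns with two colors they found one equilibrium in the concave case, and a
transition to several equilibria in the convex case. Idriss \cite{I} treated unbalanced
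urns with two colors. For the latter model, Shi, Yu and Miao \cite{SYM} proved under a
monotonicity assumption on the drift that the proportion $Z_n$ satisfies
\begin{equation}\label{eq:SYM}
\pp(|Z_n-y^*|>\eps)\le 2e^{-an}
\end{equation}
for large $n$, where $y^*$ is the equilibrium. They also gave sufficient conditions on $H$
in the example $f(y)=y^2$.

Less is known for convex $f$ and more colors. Ruszel and Thacker \cite{RT} proved fixation
for a class of superlinear $f$ when $H$ is the identity. Costa and Jordan \cite{CJ} studied
closely related urns with three interacting types and power reinforcement. They found a
double phase transition for a symmetric interaction, and a phase without convergence for a
cyclic one. This is the closest earlier work that we know.

The usual tool for these models is stochastic approximation, which compares the urn with an
ordinary differential equation (Bena\"im \cite{B}). Attractors of that equation which are
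not equilibria can be limits with positive probability; see \cite{B} and Faure and Schreiber
\cite{FS}. If the drawing probabilities may be arbitrary functions of the whole composition,
complicated equations are easy to produce. Here, however, the only nonlinearity is one fixed
function of one variable, and the only freedom is a positive matrix. Which asymptotic
behaviors can this model have, and what takes the place of the point $y^*$ in
\eqref{eq:SYM}?

We show that for $f(y)=y^\alpha$, with any fixed $\alpha>1$, the model is universal. Every
smooth dynamics in a ball, up to a small perturbation and a change of time scale, is the
almost sure asymptotic behavior of some urn, whatever the initial composition. The
inequality \eqref{eq:SYM} then holds around the global attractor of that dynamics and around
no smaller set. With positive probability in place of probability one, universality holds
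for every smooth strictly convex $f$.

The main difficulty is global. Superlinear reinforcement favors states dominated by a few
colors, and all such competing attractors have to be excluded. We take the vertices of the
cube $\{-1,1\}^N$ as colors, and start from the Bonami--Beckner noise operator \cite{Bo,Be}
with correlation exactly $1/\alpha$. This urn has an equilibrium with $N$ neutral
directions which nevertheless attracts every orbit. Small changes of the matrix then create
the required dynamics near this equilibrium, and nothing elsewhere.

Several ideas are borrowed. The model for statements of this kind is Smale's theorem on
competing species \cite{S}. Realization of vector fields on center manifolds and slow
manifolds was developed for other equations by Pol\'a\v cik \cite{Po} and Vakulenko
\cite{V}. Approximation by ridge functions comes from the theory of neural networks
\cite{FN,Pi}. Shadowing of an algorithm by a true orbit goes back to Bena\"im and Hirsch
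\cite{BH}, and our proof that the orbit has a density adapts the smoothing method of
Fournier and Printems \cite{FP} and Debussche and Romito \cite{DR}. Section 2 describes the
model and states the results. Section 3 contains the lemmas and the proofs.

\section{Main results}

\subsection{Nonlinear unbalanced urn model}
Let $H=(H^{ij})$ be a $d\times d$ matrix with positive entries and column sums
$H_j=\sum_iH^{ij}$. We write $\tot Y$ for the sum of the coordinates of a vector $Y$, and
$|Y|$ for its Euclidean norm. Scalar functions and powers act on vectors coordinate by
coordinate, and smooth means $C^\infty$. Put
$$
\Delta=\{z\in(0,1]^d:\tot z=1\},\qquad \Delta_\theta=\{z\in\Delta:\min_i z^i\ge\theta\}.
$$
An initial composition is a vector $Y_0$ of positive integers. With $T_n=\tot{Y_n}$ and
$Z_n=Y_n/T_n$, the urn evolves by
\begin{equation}\label{eq:urn}
Y_{n+1}=Y_n+HX_{n+1},\qquad
\pp(X_{n+1}=e_j\mid\FF_n)=\frac{f(Z_n^j)}{\tot{f(Z_n)}},
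\end{equation}
where $e_1,\dots,e_d$ is the standard basis and $\FF_n$ is generated by the first $n$ draws.
On the time scale $\log T_n$, the mean field of the urn is
\begin{equation}\label{eq:h}
h(z)=S(z)-z,\qquad S(z)=\frac{Hf(z)}{\tot{Hf(z)}},\qquad z\in\Delta .
\end{equation}

\subsection{Assumptions and some known results}
We use the following conditions.
\begin{enumerate}[$(C_1)$]
\item The function $f$ is continuous and non-decreasing on $[0,1]$, smooth and positive on
$(0,1]$, and $f(0)=0$, $f(1)=1$.
\item For some $\alpha>1$ we have $f(sy)/f(s)\to y^\alpha$ as $s\downarrow0$, with all
derivatives in $y$, uniformly on compact subsets of $(0,1]$.
\item There is no interval $(0,s)$ on which $f(y)/y$ is non-increasing.
\end{enumerate}
Condition $(C_2)$ holds if $f(y)=y^\alpha g(y)$ with $\alpha>1$ and $g$ smooth and positive
on $[0,1]$. Under $(C_1)$, the weaker condition $(C_3)$ holds for every strictly convex $f$.

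For a vector field $\cX$ and a compact set $K$, let $\Inv(\cX,K)$ be the set of points whose
whole \emph{backward} orbit lies in $K$. By the Arzel\`a--Ascoli theorem this set is upper
semicontinuous: any given neighborhood of it contains $\Inv(\cX',K)$ once $\cX'$ is
uniformly close enough to $\cX$ on $K$. A backward orbit of \eqref{eq:h} satisfies
\begin{equation}\label{eq:conv}
z(0)=\int_0^\infty e^{-t}S(z(-t))\,dt .
\end{equation}

We quote two results from dynamical systems. The second is needed only for the
applications.

\begin{prop}[{\cite{F1}, \cite[Theorem 4.1]{HPS}}]\label{prop:NH}
Let $1\le r<\infty$, and let $M_0$ be a compact manifold without boundary which is invariant
and $r$-normally hyperbolic for a $C^r$ vector field $\cX_0$. There is a neighborhood of
$M_0$ in which, for every $\cX$ sufficiently $C^r$-close to $\cX_0$, the maximal invariant
set is an $r$-normally hyperbolic $C^r$ manifold. It tends to $M_0$ in $C^r$ as
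$\cX\to\cX_0$.
\end{prop}

A smooth compact manifold of equilibria whose normal eigenvalues have negative real parts is
$r$-normally hyperbolic for every $r$.

\begin{prop}[\cite{FrS,PS,BR}]\label{prop:A}
Let a $C^2$ vector field on a closed manifold have a hyperbolic chain recurrent set
(equivalently, let it satisfy Axiom A with no cycles). Every $C^2$ field $G$ which is
$C^1$-close to it has the same property. The basic sets of $G$ are homeomorphic
continuations of the original ones, and attracting basic sets correspond to each other. Each
attracting basic set of $G$ is the support of an invariant probability measure, its SRB
measure. Lebesgue almost every orbit of $G$ converges to one of these sets and is
equidistributed for its SRB measure.
\end{prop}

\subsection{Main results}
From now on we fix $m\ge1$, an integer $r\ge5$, a number $\eps_0\in(0,1/2)$, and
\begin{center}
a smooth vector field $F$ on $\rr^m$ with $F(x)=-x$ for $|x|\ge1$.
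\end{center}
Nothing else is assumed about $F$. A $C^r$ vector field $G$ on $\rr^m$ is called
\emph{admissible} if $G-F$ has compact support and $\|G-F\|_{C^r}<\eps_0$. We denote its
flow by $\Phi_t$, and the set of points with bounded backward orbit by $\cA_G$. This is the
global attractor of $G$: it is compact and invariant, lies in the unit ball, and attracts
every orbit. Let $\bb=\{x\in\rr^m:|x|\le2\}$.

\begin{thm}\label{thm:global}
Assume $(C_1)$ and $(C_2)$. There exist a number of colors $d$, a $d\times d$ matrix $H$ of
positive integers, an admissible field $G$, a constant $c>0$, and a $C^r$ embedding
$\iota:\bb\to\Delta$ with a linear left inverse, such that the following claims hold for
every initial composition.
\begin{enumerate}[$(1)$]
\item There is a random vector $W\in\rr^m$, whose law is absolutely continuous and has full
support, such that almost surely
\begin{equation}\label{eq:shadow}
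Z_n-\iota\big(\Phi_{c\log T_n}(W)\big)\longrightarrow0 .
\end{equation}
\item Let $\cA=\iota(\cA_G)$. For every $\eps>0$ there is $C$ such that for all $n$,
\begin{equation}\label{eq:upper}
\pp\big(\dist(Z_n,\cA)>\eps\big)\le Ce^{-n/C}.
\end{equation}
\item For every $z\in\cA$ and $\eps>0$,
\begin{equation}\label{eq:lower}
\lim_{n\to\infty}\frac1n\log\pp\big(|Z_n-z|<\eps\big)=0 .
\end{equation}
\end{enumerate}
The matrix $H$ can be chosen unbalanced, and it can also be chosen balanced.
\end{thm}

\begin{thm}\label{thm:local}
Assume $(C_1)$ and $(C_3)$. There exist $d$, an unbalanced matrix $H$ of positive integers,
an admissible $G$, a constant $c>0$ and a $C^r$ embedding $\iota:\bb\to\Delta$ with a linear
left inverse, with the following property. For every initial composition, the event
$\{\dist(Z_n,\iota(\cA_G))\to0\}$ has positive probability. Conditionally on this event,
claim $(1)$ of Theorem \ref{thm:global} holds.
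\end{thm}

Since $W$ has a density, the urn inherits the asymptotic behavior of Lebesgue almost every
orbit of $G$. Here is an example.

\begin{cor}\label{cor}
Assume $(C_1)$ and $(C_2)$. Take a smooth Axiom A flow with no cycles on a closed connected
manifold, which has exactly one attracting basic set $\Gamma$. Then there exist an
unbalanced matrix $H$ of positive integers, a set $\Gamma'\subset\Delta$ homeomorphic to
$\Gamma$, and a probability measure $\nu$ with support $\Gamma'$, with the following
property. For every initial composition, almost surely the set of limit points of $(Z_n)$ is
exactly $\Gamma'$, and
$$
\frac1{\log T_n}\sum_{k<n}\log\Big(\frac{T_{k+1}}{T_k}\Big)\,\delta_{Z_k}
\longrightarrow\nu\quad\text{weakly}.
$$
\end{cor}

\begin{rem}
For a transitive Anosov flow, $\Gamma$ is the whole manifold, whose dimension can be
arbitrarily large. For the suspension of Smale's derived-from-Anosov map of the torus,
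$\Gamma$ is a strange attractor, locally the product of a disc and a Cantor set. Both occur
for $f(y)=y^2$, and also for $f(y)=y^{1.001}$.
\end{rem}

\begin{rem}
A strong law does not imply \eqref{eq:SYM}. Let $F$ be a planar gradient field with exactly
three zeros, all hyperbolic: a sink, a saddle and a source. For small $\eps_0$, almost every
orbit of $G$ tends to its sink. So the urn of Theorem \ref{thm:global} converges almost
surely to a deterministic point, while \eqref{eq:lower} shows that \eqref{eq:SYM} fails.
\end{rem}

\begin{rem}\label{rem:concave}
The condition $\alpha>1$ is sharp, by a classical argument of Birkhoff \cite{Bi} and Krause
\cite{K}. Assume $(C_1)$ and let $f(y)/y$ be non-increasing, as it is for concave $f$. If
$z,z'\in\Delta$ and $sz'\le z\le tz'$, then $s\le1\le t$, and hence
$sf(z')\le f(z)\le tf(z')$. Thus $f$ does not expand Hilbert's projective metric, while a
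positive matrix contracts it by a factor less than one. Taking closed convex hulls does not
increase the diameter in this metric. By \eqref{eq:conv}, $\Inv(h,\Delta_\theta)$ is
therefore one point for small $\theta$. Theorem \ref{thm:sa}(1) below gives \eqref{eq:upper}
around this point, for every positive $H$.
\end{rem}

\begin{rem}
The number of colors depends on $f,F,r,\eps_0$, and we do not estimate it. We do not know
whether Theorem \ref{thm:local} holds with probability one when $f'(0)>0$.
\end{rem}

\subsection{Stochastic approximation algorithm}
The probabilistic part of the argument applies to a more general recursion. We say that a
vector field $\cX$ on an open subset of an affine space \emph{realizes} an admissible field
$G$ \emph{at speed $c$ on} $K$ if there are a $C^r$ map $\iota$ on $\bb$ with an affine left
inverse, and a $C^2$ map $\pi$ from a neighborhood of $\iota(\bb)$ to $\rr^m$, such that
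\begin{equation}\label{eq:real}
\pi\circ\iota=\mathrm{id},\qquad \cX\circ\iota=c\,D\iota\,G,\qquad D\pi\,\cX=c\,G\circ\pi,
\end{equation}
and if $K$ is a compact neighborhood of $\iota(\cA_G)$ with $\Inv(\cX,K)=\iota(\cA_G)$.

Let $H$ be positive and let $p:\Delta\to\Delta$ be smooth. Extend $p$ by
$p(Y)=p(Y/\tot Y)$. Consider an adapted process with a deterministic positive $Y_0$ and
\begin{equation}\label{eq:sa}
Y_{n+1}=Y_n+HX_{n+1},\qquad p_n:=\ee(X_{n+1}\mid\FF_n)=p(Z_n)+O(1/n).
\end{equation}
Here $X_n\in\{e_1,\dots,e_d\}$, the constant in $O(1/n)$ is deterministic, and the entries
of $p_n$ are bounded below by a positive constant. The mean field is
$h(z)=Hp(z)/\tot{Hp(z)}-z$. Fix $0<\theta<\min_{i,j}H^{ij}/H_j$, and $L\ge1$ such that
\begin{equation}\label{eq:L}
\|H\,Dp(z)\|\le L\min_jH_j\qquad\text{for } z\in\Delta_\theta .
\end{equation}

\begin{thm}\label{thm:sa}
For the process \eqref{eq:sa} the following claims hold.
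\begin{enumerate}[$(1)$]
\item The set $\cA=\Inv(h,\Delta_\theta)$ satisfies \eqref{eq:upper} and \eqref{eq:lower}.
\item Suppose that $H$ is invertible, that $h$ realizes an admissible $G$ at speed $c$ on
some $K\subset\Delta_\theta$, and that
$$
\lambda:=c\,\sup\|DG\|\le\frac1{200L}.
$$
Then the event $\Omega_0=\{\dist(Z_n,\iota(\cA_G))\to0\}$ has positive probability.
Conditionally on $\Omega_0$, \eqref{eq:shadow} holds almost surely for some $W$ whose law is
absolutely continuous and has full support.
\end{enumerate}
\end{thm}

\section{Proofs of main results}

We begin with five deterministic lemmas, which together construct a mean field realizing an
admissible $G$. The letter $C$ denotes constants which may change from line to line. The
first lemma is a form of Fenichel's reduction \cite{F2}.

\begin{lem}\label{lem:red}
Let $Q=U\times U'$ be a product of two closed Euclidean balls centered at the origin. Let
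$\cX_0(x,w)=(0,\cY(x,w))$ be smooth near $Q$, with $\cY(x,0)=0$ and
$v\cdot\partial_w\cY\,v<0$ on $Q$ for $v\ne0$. To every $\cX=(\cX^1,\cX^2)$ which is
sufficiently $C^r$-close to $\cX_0$ on a fixed neighborhood of $Q$ one can attach a $C^r$
map $\psi$, from a neighborhood of $U$ into the interior of $U'$, such that:
\begin{enumerate}[$(1)$]
\item $\psi$ depends continuously on $\cX$ in the $C^r$ topologies, and $\psi=0$ for
$\cX=\cX_0$;
\item $\cX$ is tangent to the graph of $\psi$, and this graph contains $\Inv(\cX,Q)$;
\item with the reduced field $g(x)=\cX^1(x,\psi(x))$, there is a $C^2$ map $\pi$ near the
graph such that $\pi(x,\psi(x))=x$ and $D\pi\,\cX=g\circ\pi$. If the $i$th component of
$\cX^1$ vanishes identically, then $\pi_i(x,w)=x_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\chi(x)\in[0,1]$ be smooth, equal to $1$ near $U$ and supported in a slightly larger
ball. Replace each field $\cX$, including $\cX_0$, by $\chi\cX+(1-\chi)(0,-w)$, and extend
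it periodically in $x$. The hypotheses on $\cX_0$ now hold for all $x$. Proposition
\ref{prop:NH}, applied to the torus $\{w=0\}$, gives an invariant graph $w=\psi(x)$.
Applying it again at $\cX$ gives the continuity in (1).

In the coordinates $x$ and $v=w-\psi(x)$ the equations take the form
$$
\dot x=P(x,v),\qquad \dot v=A(x,v)v,
$$
where $P$ and $A$ are at least $C^{r-1}$. If $\cX$ is close to $\cX_0$, the symmetric part
of $A$ is at most $-\kappa I$ for a fixed $\kappa>0$, and $\|DP\|\le\eps$ with $\eps$ as
small as we wish. Hence $|v_t|\le e^{-\kappa t}|v_0|$. A backward orbit in $Q$ must
therefore have $v=0$, which proves (2).

Work in the forward invariant set where $|v|$ is small. Let $\alpha_j$ and $\beta_j$ be the
norms of the $j$th derivatives of $x_t$ and $v_t$ with respect to the initial point. For
$j=1,2$ the variational equations give
$$
\dot\alpha_j\le\eps(\alpha_j+\beta_j)+\alpha_j^*,\qquad
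\dot\beta_j\le-\kappa\beta_j+Ce^{-\kappa t}(\alpha_j+\beta_j)+\beta_j^*,
$$
where $\alpha_1^*=\beta_1^*=0$, $\alpha_2^*=C(\alpha_1+\beta_1)^2$ and
$\beta_2^*=C(\alpha_1+\beta_1)\beta_1+Ce^{-\kappa t}(\alpha_1+\beta_1)^2$. Apply Gronwall's
lemma first to $\alpha_j+\beta_j$ and then to $\beta_j$. This gives
$\alpha_j\le Ce^{3\eps t}$ and $\beta_j\le Ce^{(4\eps-\kappa)t}$.

Let $\Psi_t$ be the flow of $g=P(\cdot,0)$. It satisfies $\|D^j\Psi_{-t}\|\le Ce^{j\eps t}$
for $1\le j\le3$. We have
$$
\frac d{dt}\Psi_{-t}(x_t)=D\Psi_{-t}(x_t)\big[P(x_t,v_t)-P(x_t,0)\big],
$$
and the bracket is a $C^2$ matrix function of $(x_t,v_t)$ times $v_t$. So, if $\eps/\kappa$
is small, the right side decays exponentially in the $C^2$ norm with respect to the initial
point. Hence $\pi=\lim_{t\to\infty}\Psi_{-t}(x_t)$ is $C^2$. It satisfies
$\pi(x_s,v_s)=\Psi_s(\pi(x_0,v_0))$ and $\pi(x,0)=x$, and it preserves every coordinate of
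$x$ which is constant along orbits. This proves (3).
\end{proof}

The next four lemmas treat two cases together.
\begin{itemize}
\item[] \emph{Cubic case:} $q=3$ and $f(y)=y^\alpha$ with $\alpha>1$.
\item[] \emph{Quadratic case:} $q=2$ and $f$ satisfies $(C_1)$ and $(C_3)$.
\end{itemize}

\begin{lem}\label{lem:crit}
For every $N\ge2$ there exist a positive matrix $H(0)$ and a zero $z^*$ of its mean field
$h_0$ with the following property. There are smooth coordinates $(a,w)$ centered at $z^*$,
where $a\in\rr^N$ is an affine function of $z$, in which $\dot z=h_0(z)$ reads
\begin{equation}\label{eq:nf}
\begin{aligned}
\dot a&=\gamma a^q+O(|a|^{q+1}+|a||w|+|w|^2),\\
\dot w&=Aw+O(|a|^q+|a||w|+|w|^2).
\end{aligned}
\end{equation}
Here $\gamma\ne0$ and $A$ is symmetric and negative definite. In the cubic case, moreover,
$\gamma<0$, the matrix $H(0)$ is invertible with column sums $1$, and
$\Inv(h_0,\Delta_\theta)=\{z^*\}$ for $0<\theta<1/d$.
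\end{lem}

\begin{proof}
{\bf Cubic case.} The colors are the $d=2^N$ points $u\in\{-1,1\}^N$, and
$$
H(0)^{uv}=\prod_{k=1}^N\frac{1+u_kv_k/\alpha}2 .
$$
This matrix is positive and doubly stochastic. It multiplies the function
$u_I=\prod_{k\in I}u_k$ by $\alpha^{-|I|}$, so it is invertible. Identify $z$ with the
density $y=2^Nz$, and let $E$ be the uniform average on the cube. Then
$S(y)=H(0)y^\alpha/Ey^\alpha$, and we let $z^*$ correspond to $y=1$. Put
$$
\tau(t)=\alpha^{-1}\tanh(\alpha\artanh t)=t+\gamma t^3+O(t^5),\qquad
\gamma=-\frac{\alpha^2-1}3 .
$$
Since $\tanh$ is strictly concave on $(0,\infty)$, we have $\tau(t)<t$ for $0<t<1$.

Fix $k$, and let $u'$ be $u$ with its $k$th coordinate reversed. Consider the closed convex
cones
$$
\mathcal C_t=\big\{y\ge0:\ |y(u)-y(u')|\le t\,(y(u)+y(u'))\text{ for all }u\big\},
\qquad 0\le t<1 .
$$
For positive $y$ the condition says that $|\log(y(u)/y(u'))|\le2\artanh t$. Hence
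$y\mapsto y^\alpha$ maps the positive elements of $\mathcal C_t$ into
$\mathcal C_{\alpha\tau(t)}$. The matrix $H(0)$ is a product of $N$ commuting factors, one
for each coordinate. A factor with index $l\ne k$ is a convex combination of the identity
and the reversal of $u_l$, so it preserves each cone. The $k$th factor preserves
$y(u)+y(u')$ and divides $y(u)-y(u')$ by $\alpha$. Thus $S$ maps the positive densities in
$\mathcal C_t$ into $\mathcal C_{\tau(t)}$.

Let $t<1$ be minimal with $\Inv(h_0,\Delta_\theta)\subset\mathcal C_t$. By \eqref{eq:conv}
this set also lies in $\mathcal C_{\tau(t)}$, so $t=0$. As $k$ is arbitrary, the set
consists of the constant density.

For the local form, put $a_k=E(yu_k)$, $y_a=\prod_k(1+a_ku_k)$ and $w=y-y_a$. Then $w$ lies
in the span of the $u_I$ with $|I|\ge2$. On this span $A:=Dh_0(1)=\alpha H(0)-I$ has the
eigenvalues $\alpha^{1-|I|}-1<0$. The map $S$ acts on each factor of $y_a$ separately, which
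gives $S(y_a)=y_{\tau(a)}$. Therefore
$$
h_0(y_a+w)=y_{\tau(a)}-y_a+Aw+O(|a||w|+|w|^2).
$$
The coefficient of $u_k$ gives the first line of \eqref{eq:nf}. The second follows from
$\dot w=\dot y-(\partial_ay_a)\dot a$.

{\bf Quadratic case.} By $(C_3)$, the function $\phi(y)=yf'(y)-f(y)$ is positive at
arbitrarily small points $y_0$. Note that $\phi'=yf''$. If $f''$ vanished at every point of
$(0,y_0]$ where $\phi>0$, then $\phi$ would be a positive constant on $(0,y_0]$. Then $f$
would be affine there with $f(0+)<0$, which is false. So, with $D=N+2$, we can choose
$$
0<s<1/D,\qquad sf'(s)>f(s),\qquad f''(s)\ne0 .
$$
Take $d=D+1$ colors and $z^*=(s,\dots,s,1-Ds)$. For small $t,\beta>0$ put
$\mathbf t=(1,\dots,1,t)$ and $\rho=\mathbf t\cdot f(z^*)/f'(s)$. For $g\in\rr^d$ let
$\bar g$ be the mean of $g_1,\dots,g_D$. Define a matrix $J$ by $(Jg)_d=0$ and
$$
(Jg)_i=\rho(g_i-\bar g)-\beta u_i(g_{N+1}-\bar g)\quad(i\le D),
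$$
where $u_1=\dots=u_{N+1}=1$ and $u_D=-(N+1)$. Let $H(0)=J+z^*\mathbf t^{\mathsf T}$. As
$t\to0$ we have $\rho/D\to f(s)/f'(s)<s$. Hence $H(0)$ is positive for small $t$ and
$\beta$. The columns of $J$ sum to zero, so
$$
h_0(z)=\frac{Jf(z)}{\mathbf t\cdot f(z)}-v,\qquad v=z-z^* .
$$
Use the coordinates $a_k=v_k-v_{N+1}$ for $k\le N$, $w_1=v_{N+1}-\bar v$ and $w_2=v_d$. Since
$\bar v=-w_2/D$, we have $v_{N+1}=O(|w|)$ and
$\mathbf t\cdot f(z)=\rho f'(s)+O(|w|+|a|^2)$. The equations are
$$
\dot a_k=\frac{\rho\,(f(z^k)-f(z^{N+1}))}{\mathbf t\cdot f(z)}-a_k,\qquad
\dot w_1=-\frac\beta\rho w_1+O(|v|^2),\qquad \dot w_2=-w_2 .
$$
Taylor's formula gives \eqref{eq:nf} with $\gamma=f''(s)/(2f'(s))$.
\end{proof}

Let $\sigma$ be the increasing inverse function of $\zeta\mapsto\zeta^q+\zeta$ with
$\sigma(0)=0$. It is smooth on $\rr$ if $q=3$, and on $(-1/4,\infty)$ if $q=2$.

\begin{lem}\label{lem:ridge}
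On the ball $\{|x|\le4\}$, the field $F$ is a $C^r$ limit of fields
$$
F_1(x)=-x+V\sigma(\ell(x)),
$$
where $\ell$ is an affine map into some Euclidean space and $V$ is a matrix. If $q=2$, the
components of $\ell$ can be taken non-negative on this ball. If $q=3$, we can require that
$x\cdot F_1(x)\le-1/2$ for all $|x|\ge1$.
\end{lem}

\begin{proof}
We approximate each component of the compactly supported field $F(x)+x$.

If $q=2$, use the functions $\sigma(1+\omega\cdot x)$ with $|\omega|\le1/4$. Neither
$\sigma$ nor any of its derivatives vanishes at $1$. Differentiating in $\omega$ at $0$, we
see that the closed span of these functions contains all monomials. Polynomials are dense in
$C^r$.

If $q=3$, let $\mathcal S$ be the closed span of the functions $\sigma(\omega\cdot x+t)$ for
the norm
$$
\|g\|_{C^r(|x|\le4)}+\sup_{x\in\rr^m}\frac{|g(x)|}{1+|x|}.
$$
A uniformly bounded sequence which converges in $C^r_{\rm loc}$ converges in this norm. The
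function $k(s)=\sigma(s+1)-2\sigma(s)+\sigma(s-1)$ is not identically zero, and it is
$O(|s|^{-5/3})$ at infinity together with all its derivatives. So its Fourier transform
$\hat k$ is non-zero at some $\omega_0\ne0$. The sums
$$
\frac1n\sum_{|j|\le n^2}k(s-j/n)e^{i\omega_0j/n}
$$
are uniformly bounded, and they converge in $C^r_{\rm loc}$ to
$\hat k(\omega_0)e^{i\omega_0s}$. Hence $\mathcal S$ contains the sine and cosine of every
linear form. By Fourier series it contains all smooth periodic functions. Letting the period
grow, it contains all smooth functions with compact support. We can therefore also achieve
$|F_1(x)-F(x)|\le(1+|x|)/4$ everywhere, which gives the last assertion.
\end{proof}

\begin{lem}\label{lem:net}
There is $N\ge2$ with the following property. Let $\gamma\ne0$, with $\gamma<0$ if $q=3$.
Then there exist an $N\times N$ matrix $B$, a vector $b$, a number $\eta>0$ and a compact
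set $K_1\subset\rr^N$ such that the following holds for every large $R$. Each field $\cN$
which is sufficiently $C^r$-close on $\{|\xi|\le R\}$ to
$$
\cN_*(\xi)=\gamma\xi^q+B\xi+b
$$
realizes some admissible $G$ at speed $\eta$ on $K_1$. If $q=3$, then also
$\Inv(\cN,\{|\xi|\le R\})=\Inv(\cN,K_1)$.
\end{lem}

\begin{proof}
Take $F_1$ from Lemma \ref{lem:ridge}, very close to $F$, where $\ell$ has $N-m\ge1$
components. For $0\le\eta\le1$ let $\cN_\eta$ be the field
$$
\dot x=\eta(-x+V\zeta)-\eta^2x^q,\qquad \dot\zeta=-\zeta^q-\zeta+\ell(x).
$$
For $\eta>0$, multiplying each coordinate by a suitable non-zero constant brings $\cN_\eta$
to the form $\cN_*$. So it is enough to prove the assertions for $\cN_\eta$, with the ball
replaced by an arbitrary large compact set $K_2$.

Use the coordinates $x$ and $w=\zeta-\sigma(\ell(x))$, and put
$$
Q=\{|x|\le4,\ |w|\le1/4\},\qquad K_1=\{|x|\le2,\ |w|\le1/4\}.
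$$
The field $\cN_0$ satisfies the hypotheses of Lemma \ref{lem:red}, because its
$w$-derivative is diagonal with entries $-q\zeta_j^{q-1}-1\le-1/2$. The reduced field of
$\cN_\eta$, divided by $\eta$, is $F_1(x)+V\psi(x)-\eta x^q$. It tends to $F_1$ in $C^r$ as
$\eta\to0$.

Let $\chi$ be a cut-off function, fixed in advance, which equals $1$ on $\{|x|\le3\}$ and is
supported in $\{|x|<4\}$. Fix a small $\eta$, let $\cN$ be close to $\cN_\eta$, and let $g$
be its reduced field. By Lemma \ref{lem:red}(1), the field $G=F+\chi\,(g/\eta-F)$ is
admissible. Lemma \ref{lem:red} gives \eqref{eq:real} with $\iota(x)=(x,\psi(x))$. A
backward orbit in $K_1$ lies on the graph and projects to a bounded backward orbit of
$\eta G$. So $\Inv(\cN,K_1)=\iota(\cA_G)$, and this set is interior to $K_1$.

Let $q=3$. By upper semicontinuity on $K_2$, it remains to show that for small $\eta$ every
bounded backward orbit of $\cN_\eta$ lies in the interior of $K_1$. Write $\|\cdot\|$ for
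the supremum along such an orbit. We use repeatedly the following fact: a bounded function
on $(-\infty,0]$, whose derivative is at most a negative constant wherever the function
exceeds $M$, never exceeds $M$. From
$$
\frac d{dt}|x|\le\eta(-|x|+C\|\zeta\|),\qquad
\frac d{dt}|\zeta_j|\le-|\zeta_j|^3+C(1+\|x\|)
$$
we get $\|x\|\le C\|\zeta\|$ and $\|\zeta\|^3\le C(1+\|x\|)$. Thus
$\|x\|+\|\zeta\|\le C$, with $C$ independent of $\eta$ and of the orbit. It follows that
$|\dot x|\le C\eta$ and $\frac d{dt}|w|\le-|w|+C\eta$, so $\|w\|\le C\eta$. Finally
$x\cdot\dot x\le\eta\,(x\cdot F_1(x)+C\eta)\le-\eta/4$ when $|x|\ge1$ and $\eta$ is small.
Hence $\|x\|\le1$.
\end{proof}

\begin{lem}\label{lem:real}
Let $N$ be given by Lemma \ref{lem:net} and $H(0)$ by Lemma \ref{lem:crit}, and put
$\theta=\frac12\min_{i,j}H(0)^{ij}/H(0)_j$. There are matrices $H(\delta)$ with the same
column sums as $H(0)$, and numbers $c_\delta>0$, such that $H(\delta)\to H(0)$ and
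$c_\delta\to0$ as $\delta\downarrow0$, with the following property. Let $\delta>0$ be small
and let $h_\delta$ be the mean field of $H(\delta)$. Every smooth field $h$ on $\Delta$
which is sufficiently close to $h_\delta$ in $C^r(\Delta_\theta)$ realizes some admissible
$G$ at speed $c_\delta$ on some $K\subset\Delta_\theta$. In the cubic case one can take
$K=\Delta_\theta$.
\end{lem}

\begin{proof}
{\bf Step 1: the matrices.} Take $\gamma$ from Lemma \ref{lem:crit}, and $B,b,\eta,K_1$ from
Lemma \ref{lem:net}. Let $P=\partial z/\partial a$ at $z^*$, and let $E_\delta$ be the
matrix determined by
$$
E_\delta z=P\big(\delta^{q-1}Ba(z)+\delta^qb\big)\qquad\text{for }\tot z=1 .
$$
Its columns sum to zero. Put $H(\delta)=(I+E_\delta)H(0)$, which is positive for small
$|\delta|$. Then $h_\delta(z)=h_0(z)+E_\delta(z+h_0(z))$. By \eqref{eq:nf} we have
$a(z+h_0(z))=a+O(|a|^2+|w|^2)$. Regard $\delta$ as a variable with $\dot\delta=0$, and write
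$\mathbf a=(a,\delta)$. The extended system is
\begin{equation}\label{eq:ext}
\begin{aligned}
\dot a&=\gamma a^q+\delta^{q-1}Ba+\delta^qb
 +O(|\mathbf a|^{q+1}+|\mathbf a||w|+|w|^2),\\
\dot w&=Aw+O(|\mathbf a|^q+|\mathbf a||w|+|w|^2).
\end{aligned}
\end{equation}

{\bf Step 2: reduction.} Dilate the box $Q=\{|\mathbf a|\le\varrho,\ |w|\le\varrho\}$ to
unit size. As $\varrho\to0$, the dilated system tends in $C^r$ to the linear field $(0,Aw)$.
So for a small fixed $\varrho$, Lemma \ref{lem:red} applies on $Q$ to \eqref{eq:ext} and to
all fields near it, and $\|D\psi\|\le1$. For \eqref{eq:ext}, the invariance relation
$\dot w=D\psi\,\dot{\mathbf a}$ gives
$$
|A\psi|\le C(|\mathbf a|^q+|\mathbf a||\psi|+|\psi|^2),
$$
with $C$ independent of $\varrho$. As $\varrho$ is small, $\psi=O(|\mathbf a|^q)$. The
reduced equation for $a$ is therefore given by
$$
g(a,\delta)=\gamma a^q+\delta^{q-1}Ba+\delta^qb+O(|\mathbf a|^{q+1}).
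$$
The remainder is $C^r$, so its derivatives of order $j\le q+1$ are
$O(|\mathbf a|^{q+1-j})$, and the higher ones are bounded. Consequently
\begin{equation}\label{eq:scale}
\delta^{-q}g(\delta\xi,\delta)\longrightarrow\cN_*(\xi)\quad
\text{in }C^r_{\rm loc}\text{ as }\delta\downarrow0 .
\end{equation}
In the cubic case $a\cdot\gamma a^3\le-|\gamma||a|^4/N$. Hence there are
$\varrho'<\varrho/2$ and a large $R$, independent of $\delta$, such that
\begin{equation}\label{eq:inward}
a\cdot g(a,\delta)<0\qquad\text{for }0<R\delta\le|a|\le\varrho' .
\end{equation}
In the quadratic case fix any $R$ allowed in Lemma \ref{lem:net}.

{\bf Step 3: realization.} Fix a small $\delta>0$, and let $h$ be close to $h_\delta$. Apply
Lemma \ref{lem:red} to the extended field
$(z,\delta')\mapsto(h_{\delta'}(z)+h(z)-h_\delta(z),0)$, and restrict to the slice
$\delta'=\delta$. We obtain an invariant graph for $h$, a projection onto it as in Lemma
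\ref{lem:red}(3), and a reduced field close to $g(\cdot,\delta)$. In the variable
$\xi=a/\delta$, write the reduced field as $\delta^{q-1}\cN$. By \eqref{eq:scale}, Lemma
\ref{lem:net} applies to $\cN$.

Compose the two embeddings, and compose the two projections. This gives \eqref{eq:real} with
$c_\delta=\eta\delta^{q-1}$. The left inverse is affine because $a$ is. The set
$K=\{a/\delta\in K_1,\ |w|\le\varrho\}$ is a compact neighborhood of $\iota(\cA_G)$ inside
$\Delta_\theta$. A backward orbit of $h$ in $K$ lies on the graph, and it projects to a
backward orbit of $\delta^{q-1}\cN$ in $K_1$. So $\Inv(h,K)=\iota(\cA_G)$.

In the cubic case, $\Inv(h_0,\Delta_\theta)=\{z^*\}$. By upper semicontinuity, every
backward orbit of $h$ in $\Delta_\theta$ stays in $\{|a|<\varrho',\ |w|<\varrho\}$, and so
lies on the graph. Inequality \eqref{eq:inward} is strict on a compact annulus, so it
persists for the reduced field of $h$. It forces $|\xi|\le R$ along the orbit. By the last
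assertion of Lemma \ref{lem:net}, the orbit lies in $K$. Thus
$\Inv(h,\Delta_\theta)=\iota(\cA_G)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sa}}]
In part (1) put $K=\Delta_\theta$, and in part (2) put $\cA=\iota(\cA_G)$. In both parts
$\cA$ is compact and invariant, $K$ is a neighborhood of $\cA$, and $\Inv(h,K)=\cA$. In part
(1) this follows from \eqref{eq:conv} and the choice of $\theta$. We have $T_n\asymp n$, and
$Z_n\in\Delta_\theta$ for all $n$ beyond a deterministic time. All times below are taken
large.

{\bf Step 1: comparison with the mean field.} Let $\bar Y_n(t)$, $t\ge n$, solve
$\dot Y=Hp(Y)$ with $\bar Y_n(n)=Y_n$. Its normalization $\bar Z_n(t)$ is the $h$-orbit of
$Z_n$ at the time
$$
\log\big(\tot{\bar Y_n(t)}/T_n\big)=\log(t/n)+O(1).
$$
Both $Y_k$ and $\bar Y_n(k)$ lie in the convex set
$\{Y:\ Y/\tot Y\in\Delta_\theta,\ \tot Y\ge k\min_jH_j\}$. By \eqref{eq:L}, the map $Hp$ is
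$L/k$-Lipschitz there. So $e_k=|Y_k-\bar Y_n(k)|$ satisfies
$$
e_k\le\Big|\sum_{j=n}^{k-1}H(X_{j+1}-p_j)\Big|+\sum_{j=n}^{k-1}\frac{Le_j+C}j .
$$
Gronwall's lemma and the maximal Azuma inequality give, for $n'>n$ and $u\ge1$,
\begin{equation}\label{eq:track}
\pp\Big(\max_{n\le k\le n'}e_k>C(n'/n)^Lu\ \Big|\ \FF_n\Big)\le Ce^{-u^2/(Cn')}.
\end{equation}
In particular, for fixed $R>1$ and $\beta>0$,
\begin{equation}\label{eq:track2}
\pp\Big(\max_{n\le k\le Rn}|Z_k-\bar Z_n(k)|>\beta\ \Big|\ \FF_n\Big)\le Ce^{-n/C}.
\end{equation}

{\bf Step 2: concentration.} Let $\eps>0$ be so small that $K$ contains the
$3\eps$-neighborhood of $\cA$. There are $t_0$ and $\beta\in(0,\eps/2)$ such that every
orbit segment of duration at least $t_0$ within distance $2\beta$ of $K$ ends within
distance $\eps/2$ of $\cA$. Otherwise a limit of such segments would give a point of
$\Inv(h,K)\setminus\cA$. Together with continuity on $[0,t_0]$, this also shows that orbits
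which start close enough to $\cA$ stay within $\eps/2$ of it forever.

Put $E_{l,n}=\{Z_k\in K\text{ for }l\le k\le n\}$, and choose a large integer $R$. For
$k\ge Rl$, apply \eqref{eq:track2} between the times $\lfloor k/R\rfloor$ and $k$. We obtain
$$
\pp\big(E_{l,k},\ \dist(Z_k,\cA)>\eps\mid\FF_l\big)\le Ce^{-k/C}.
$$
Suppose that $E_{l,n}$ occurs and that $k\ge n$ is the first time with
$\dist(Z_k,\cA)>\eps$. Then $E_{l,k}$ occurs, because the steps of $Z$ are $O(1/k)$. Summing
over $k$,
\begin{equation}\label{eq:conc}
\pp\Big(E_{l,n},\ \sup_{k\ge n}\dist(Z_k,\cA)>\eps\ \Big|\ \FF_l\Big)\le Ce^{-n/C},
\qquad n\ge Rl .
\end{equation}
If $K=\Delta_\theta$, the event $E_{l,n}$ is certain, and \eqref{eq:upper} follows. In
general, \eqref{eq:conc} shows that $\{\dist(Z_n,\cA)\to0\}=\bigcup_lE_{l,\infty}$ almost
surely. Moreover, \eqref{eq:track2} and \eqref{eq:conc} show that when $Z_l$ is close enough
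to $\cA$,
\begin{equation}\label{eq:stay}
\pp\Big(\sup_{k\ge l}\dist(Z_k,\cA)>\eps\ \Big|\ \FF_l\Big)\le Ce^{-l/C}.
\end{equation}

{\bf Step 3: the lower bound.} Let $z\in\cA$, and let $z(s)$, $s\le0$, be its backward
orbit. After a change of time and a dilation, the curve $e^sz(s)$ becomes a solution $y(t)$,
$0<t\le1$, of $\dot y=Hp(y)$, with $y(0+)=0$ and $y(1)$ proportional to $z$. Fix
$\delta\in(0,1)$ and put $l=\lfloor\delta n\rfloor$. Then
$$
ny(l/n)=H\,n\int_0^{l/n}p(y(t))\,dt .
$$
The vector to which $H$ is applied is non-negative with sum $l$. Rounding it gives a
sequence of $l$ draws, of probability at least $C^{-l}$, after which $Y_l=ny(l/n)+O(1)$.
Here $C$ does not depend on $\delta$. By Gronwall's lemma we then have
$\bar Y_l(n)=ny(1)+O(\delta^{-L})$. By \eqref{eq:track2}, the conditional probability of
$|Z_n-z|<\eps$ tends to one. So the lower limit in \eqref{eq:lower} is at least
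$-\delta\log C$. Letting $\delta\to0$ completes the proof of (1).

{\bf Step 4: the random orbit.} Assume the hypotheses of (2). Since
$\pi\circ\iota=\mathrm{id}$, we can fix $\eps$ as in Step 2 so that $\pi$ is a submersion on
the closed $3\eps$-neighborhood of $\cA$. For $Y/\tot Y$ in that neighborhood and
$\tot Y\ge1$, define
$$
\cW(Y)=\Phi_{-c\log\tot Y}\big(\pi(Y/\tot Y)\big).
$$
By \eqref{eq:real}, $\cW$ is constant along solutions of $\dot Y=Hp(Y)$. Thus
$D\cW\,Hp=0$.

The singular values of $D\Phi_{ct}$ lie between $e^{-\lambda|t|}$ and $e^{\lambda|t|}$. We
also have $\|D^2\Phi_{ct}\|\le Ce^{2\lambda|t|}$ and $\partial_t\Phi_t=D\Phi_t\,G$. Hence
for $\tot Y\asymp k$,
$$
\|D\cW\|\le Ck^{-1+\lambda},\qquad \|D^2\cW\|\le Ck^{-2+2\lambda},\qquad
D\cW\,D\cW^{\mathsf T}\ge C^{-1}k^{-2-2\lambda}I .
$$
Put $\Sigma(Y)=D\cW\,H\operatorname{diag}(p)H^{\mathsf T}D\cW^{\mathsf T}$. As $H$ is
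invertible,
\begin{equation}\label{eq:Sigma}
C^{-1}k^{-2-2\lambda}I\le\Sigma\le Ck^{-2+2\lambda}I,\qquad
\|D\Sigma\|\le Ck^{-3+3\lambda}.
\end{equation}
Define the martingale differences
$$
U_{k+1}=\mathbf 1_{\{\dist(Z_k,\cA)\le\eps\}}\,D\cW(Y_k)H(X_{k+1}-p_k),\qquad
|U_{k+1}|\le Ck^{-1+\lambda}.
$$
When $\dist(Z_k,\cA)\le\eps$, Taylor's formula and \eqref{eq:sa} give
\begin{equation}\label{eq:incr}
\begin{aligned}
\cW(Y_{k+1})-\cW(Y_k)&=U_{k+1}+O(k^{-2+2\lambda}),\\
\Cov(U_{k+1}\mid\FF_k)&=\Sigma(Y_k)+O(k^{-3+2\lambda}).
\end{aligned}
\end{equation}
The martingale $\sum_kk^{1/4}U_{k+1}$ is bounded in $L^2$. By summation by parts, almost
surely on $\Omega_0$ the limit $W=\lim\cW(Y_n)$ exists, and $|W-\cW(Y_n)|=o(n^{-1/4})$. So
$$
|\pi(Z_n)-\Phi_{c\log T_n}(W)|\le T_n^\lambda\,|\cW(Y_n)-W|\longrightarrow0 .
$$
On $\Omega_0$ we also have $Z_n-\iota(\pi(Z_n))\to0$. This proves \eqref{eq:shadow}.

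{\bf Step 5: positive probability and full support.} Let $x\in\rr^m$. For large $t$ put
$y=t\,\iota(\Phi_{c\log t}(x))$. Then $\cW(y)=x$, and $\dist(y/t,\cA)\to0$ as $t\to\infty$.
By \eqref{eq:conv}, the compact set $H^{-1}\cA$ consists of vectors with positive entries.
So there is a vector $\mathbf n$ of positive integers with $|Y_0+H\mathbf n-y|\le C$. At the
time $n=\tot{\mathbf n}\asymp t$, the event $Y_n=Y_0+H\mathbf n$ has positive probability,
and on it $|\cW(Y_n)-x|\le Cn^{-1+\lambda}$. Given this event, \eqref{eq:stay},
\eqref{eq:incr} and Chebyshev's inequality show that $\Omega_0$ occurs and
$|W-\cW(Y_n)|\le n^{-1/4}$, with probability tending to one. Hence
$\pp(\Omega_0,\ W\in O)>0$ for every neighborhood $O$ of $x$.

{\bf Step 6: absolute continuity.} It suffices to treat the measure
$\mu=\pp(E_{l,\infty},\ W\in\cdot\,)$ for a fixed large $l$. Let $g_s$ be the centered
Gaussian density with covariance $s^2I$. Take a measurable function $\phi$ with
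$|\phi|\le1$, and put $\varphi=\phi*(g_s-g_{s/2})$. Then
$\|D^j\varphi\|_\infty\le Cs^{-j}$ for $0\le j\le3$. For small $s$ choose
$$
\vartheta=\frac1{20L},\qquad n=\big\lceil s^{-1/(1/2+\vartheta/4)}\big\rceil,\qquad
n'=\lfloor n^{1+\vartheta}\rfloor .
$$
Note that $\vartheta\le1/20$ and $\lambda\le\vartheta/10$.

Let $\beta\in(0,\eps)$ be such that orbits starting within $\beta$ of $\cA$ stay within
$\eps$ of it. Put $E'=E_{l,n}\cap\{\dist(Z_n,\cA)\le\beta\}\in\FF_n$. By \eqref{eq:conc},
outside an event of probability $Ce^{-n/C}$, the events $E'$ and $E_{l,\infty}$ coincide,
and on them $\dist(Z_k,\cA)\le\beta$ for all $k\ge n$. On $E'$ put
$M_k=\cW(Y_n)+\sum_{j=n}^{k-1}U_{j+1}$. By \eqref{eq:incr},
\begin{equation}\label{eq:e1}
\Big|\int\varphi\,d\mu-\ee[\varphi(M_{n'});E']\Big|
\le Cs^{-1}\big(n^{-1+2\lambda}+(n')^{-1/2+\lambda}\big).
\end{equation}

On $E'$ the matrices $\bar\Sigma_k=\Sigma(\bar Y_n(k))$ are defined and
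$\FF_n$-measurable. Apply \eqref{eq:track} with $u=n^{3/5}$. It gives $e_k\le n^{2/3}$ for
all $n\le k\le n'$, except with a probability smaller than any power of $1/n$. With
\eqref{eq:Sigma} and \eqref{eq:incr}, this yields
$$
\sum_{k=n}^{n'-1}\ee\big[\|\Cov(U_{k+1}\mid\FF_k)-\bar\Sigma_k\|;E'\big]
\le Cn^{-4/3+3\lambda}.
$$
Let $\varphi_k$ be the convolution of $\varphi$ with the centered Gaussian law of covariance
$\sum_{j=k}^{n'-1}\bar\Sigma_j$, so that $\varphi_{n'}=\varphi$. Expanding $\varphi_{k+1}$
to second order at $M_k$, we find
$$
\big|\ee(\varphi_{k+1}(M_{k+1})\mid\FF_k)-\varphi_k(M_k)\big|
\le Cs^{-2}\|\Cov(U_{k+1}\mid\FF_k)-\bar\Sigma_k\|+Cs^{-3}k^{-3+3\lambda}.
$$
Summing over $k$,
\begin{equation}\label{eq:e2}
\big|\ee[\varphi(M_{n'})-\varphi_n(M_n);E']\big|
\le Cs^{-2}n^{-4/3+3\lambda}+Cs^{-3}n^{-2+3\lambda}.
\end{equation}
By \eqref{eq:Sigma}, the Gaussian density $g$ which defines $\varphi_n$ has covariance at
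least $C^{-1}n^{-1-2\lambda}I$. Hence
\begin{equation}\label{eq:e3}
\|\varphi_n\|_\infty\le\|g*g_s-g*g_{s/2}\|_1\le Cs\|\nabla g\|_1\le Csn^{1/2+\lambda}.
\end{equation}
Since $s\asymp n^{-1/2-\vartheta/4}$, the right sides of \eqref{eq:e1}, \eqref{eq:e2} and
\eqref{eq:e3} are all $O(n^{-\vartheta/8})$. Taking the supremum over $\phi$ gives
$$
\|\mu*g_s-\mu*g_{s/2}\|_1\le Cs^{\vartheta/8}.
$$
So the sequence $\mu*g_{2^{-j}}$ is Cauchy in $L^1$. It converges weakly to $\mu$, and
therefore $\mu$ has a density.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:global}}]
{\bf Step 1: choice of the matrix.} Apply Lemma \ref{lem:real} in the cubic case, with the
exponent $\alpha$ of $(C_2)$. For an integer $M\ge1$ put
$p^{(M)}(z)=f(z/M)/\tot{f(z/M)}$. By $(C_2)$, $p^{(M)}(z)\to z^\alpha/\tot{z^\alpha}$ in
$C^r(\Delta_\theta)$. So one constant $L$ serves in \eqref{eq:L} for all large $M$ and all
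matrices near $H(0)$. Fix $\delta$ so small that
$$
c_\delta\,(\sup\|DF\|+1)\le\frac1{200L}.
$$
Now choose $M$ large, and a matrix $H'$ with rational entries close to $H(\delta)$. It is
positive and invertible, and it can be taken either unbalanced or balanced. The mean field
of the pair $(H',p^{(M)})$ realizes an admissible $G$ at speed $c_\delta$ on
$\Delta_\theta$. Multiplying $H'$ by a positive constant changes neither the mean field nor
\eqref{eq:L}. We may therefore assume that $H'$ has integer entries.

{\bf Step 2: splitting the colors.} Replace each color $i$ by $M$ colors $(i,1),\dots,(i,M)$,
and put $H^{(i,k),(j,l)}=H'^{\,ij}$. This matrix is balanced if and only if $H'$ is. Run the
urn \eqref{eq:urn} with $H$ and $f$. Let $Y_n'$ count the balls in each block of $M$ colors,
and let $Z'_n=Y_n'/T_n$. All colors of a block receive the same additions, so
$$
Z_n^{(i,k)}=Z_n'^{\,i}/M+O(1/n).
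$$
Hence $(Y_n')$ is of the form \eqref{eq:sa}, with the matrix $MH'$ and the function
$p^{(M)}$. Theorem \ref{thm:sa}(1) gives \eqref{eq:upper} and \eqref{eq:lower} for $Z_n'$.
By the Borel--Cantelli lemma $\pp(\Omega_0)=1$, and Theorem \ref{thm:sa}(2) gives
\eqref{eq:shadow} for $Z_n'$.

Finally, compose $\iota$ with the linear map which divides each coordinate into $M$ equal
parts. The three claims then pass to $Z_n$. The left inverse is linear, because an affine
map on $\Delta$ is the restriction of a linear map.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:local}}]
Apply Lemma \ref{lem:real} in the quadratic case, and put $p(z)=f(z)/\tot{f(z)}$. Choose $L$
and then $\delta$ as in Step 1 of the preceding proof. Take an invertible unbalanced rational
matrix close to $H(\delta)$, and clear its denominators. Theorem \ref{thm:sa}(2) applies to
the resulting urn.
\end{proof}

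\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
Let $\cX$ generate the given flow on the manifold $\mathcal M$. Embed $\mathcal M$ in the
open unit ball of some $\rr^m$, with codimension at least two. Let $\mathcal T$ be a thin
tubular neighborhood, with nearest point projection $\mathrm{pr}$. The cobordism between
$\partial\mathcal T$ and the unit sphere is connected. So it carries a Morse function with
no critical point of index zero \cite[Theorem 8.1]{M}. We thus obtain a smooth function $V$
on $\rr^m$ with three properties: it equals $\dist(\cdot,\mathcal M)^2$ on $\mathcal T$; it
equals $|x|^2/2$ plus a constant for $|x|\ge1$; and its critical points outside $\mathcal M$
are non-degenerate and are not local minima. Put
$$
F=-\nabla V+\beta\chi\,\cX\circ\mathrm{pr},
$$
where $\chi$ is supported in $\mathcal T$ and equals $1$ near $\mathcal M$, and $\beta>0$ is
small.

The second term is orthogonal to $\nabla V$, so $V$ decreases strictly along orbits outside
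its critical set. For small $\beta$, the manifold $\mathcal M$ is normally hyperbolic and
attracting. Extend $F$ to the sphere $\rr^m\cup\{\infty\}$, with a source at infinity. Its
chain recurrent set consists of that of $\cX$ and of finitely many hyperbolic equilibria
which are not sinks. Hence it is hyperbolic, and $\Gamma$ is the only attracting basic set.

Apply Theorem \ref{thm:global} to $F$ with a small $\eps_0$. By Proposition \ref{prop:A},
$G$ has exactly one attracting basic set $\Gamma_G$, which is homeomorphic to $\Gamma$.
Almost every orbit converges to $\Gamma_G$ and is equidistributed for a measure $\nu_G$ with
support $\Gamma_G$. The limit set of such an orbit is exactly $\Gamma_G$. Since $W$ has a
density, its orbit almost surely has these properties. As $\log T_{n+1}-\log T_n\to0$, the
corollary follows from \eqref{eq:shadow}, with $\Gamma'=\iota(\Gamma_G)$ and
$\nu=\iota_*\nu_G$.
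\end{proof}

\end{document}
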